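# Stale Adversarial Examples Close the Large-Batch Generalization Gap in Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches save sequential steps but often cost test accuracy. Liu et al. (2022) observed that adversarial examples computed from stale weights recover part of this loss. We determine how much can be recovered in Gaussian multi-index models. The inputs are isotropic Gaussian vectors in $\mathbb R^d$, the label depends on a fixed number of hidden projections perturbed by Gaussian noise, and $n/d\to\delta$.

Our first result covers every method that reads the inputs through first-layer forward and backward products, provided that width times number of steps is at most a small multiple of $d$. For random hidden directions, no such method outruns the state evolution of approximate message passing (AMP) at any step, up to an arbitrarily small error. To our knowledge, such a bound was known only for a constant number of Lipschitz iterations.

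Our second result is that a full-batch variant of concurrent adversarial learning attains the bound for uniformly random directions, without knowing the label model. Its adversarial training loss also converges to its test loss. This result needs finitely many classes, class probabilities bounded below, and class means that span the hidden space. Under these conditions, for all but countably many $\delta$, constantly many full-batch steps come within $\epsilon$ of every method in the class.

## 1 Introduction

With a fixed number of epochs, a larger batch means fewer updates, and beyond some point a worse model. Keskar et al. (2017) documented this gap and asked whether robust training could repair it. Liu et al. (2022) gave a positive empirical answer. Their method, ConAdv, attacks each example using the weights of the previous step, so that the attack and the update can run concurrently. It reduced the gap between training and test accuracy on ImageNet at batch sizes up to 96K.

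Their analysis treats staleness as an optimization error, and they leave generalization open. This raises two questions. Why should a stale attack improve clean accuracy? And can any full-batch method, with few steps, match everything that many small-batch steps achieve?

We answer both in the Gaussian multi-index model. An update moves the features of each training example in the direction that lowers that example's own loss. The displacement is proportional to the signal that the example sent back in the *previous* step. A stale attack pushes the example the opposite way. At the right strength the two effects cancel, and the training example looks like a fresh one. The attack then equals the Onsager correction of AMP.

The second question is harder. Small-batch training takes a number of steps that grows with the dimension, while the known optimality theorems for AMP allow only constantly many. We remove this restriction.

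Our contributions are as follows.

- **A limit for linearly many steps (Theorem 1).** For sub-Gaussian priors on the hidden directions and arbitrary labels with latent Gaussian noise, state evolution bounds the progress of every method that makes at most $cd$ matrix-vector products. The method may use unlimited computation and may be discontinuous.
- **An optimal stale adversary (Theorem 2).** Under the classification assumptions above and a uniform prior, a variant of ConAdv attains this limit after each fixed number of steps. It uses the cross-entropy loss and has no learning rate or attack strength to tune.
- **No loss from large batches (Corollary 1).** In the same setting, for all but countably many $\delta$, constantly many full-batch steps match, up to $\epsilon$, every mini-batch method in the class.

## 2 Background

### 2.1 Large-Batch Training

Learning-rate scaling (Goyal et al., 2017) and layer-wise step sizes (You et al., 2017) raise the usable batch size in practice. In nonsmooth convex problems, full-batch gradient descent can generalize worse than SGD (Amir et al., 2021). We compare against all optimizers at once, in a specific data model.

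### 2.2 Adversarial Learning

Xie et al. (2020) used adversarial examples to improve clean accuracy, and Yao et al. (2018) applied them to large batches. Adibi et al. (2023) analyze delays in min-max optimization as a source of error. Our attack reuses the backward pass of the preceding update, an idea due to Shafahi et al. (2019).

### 2.3 Approximate Message Passing

AMP for generalized linear and multi-index models is due to Rangan (2011) and Aubin et al. (2018). Its accuracy follows a recursion called state evolution, whose limit can be worse than the Bayes error (Barbier et al., 2019; Troiani et al., 2025).

The closest results to Theorem 1 are those of Celentano et al. (2020) and Montanari & Wu (2024). They prove that AMP is optimal among first-order methods with a constant number of Lipschitz iterations. Lower bounds for arbitrary matrix-vector algorithms are known for eigenvector computation and least squares (Simchowitz et al., 2018; Braverman et al., 2020).

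Our proof starts from the Gaussian conditioning of Bolthausen (2014) and Bayati & Montanari (2011). Its new step is a change of measure that removes adaptivity at a cost exponential in the number of products.

The recursion tracked in Theorem 2 is the known Bayes-optimal AMP. Onsager corrections have been used to estimate or track test error (Bellec & Tan, 2024; Lovig, 2026), and Kamilov et al. (2014) learn channel parameters inside AMP. Our contribution in Theorem 2 is to realize the correction as a stale attack, with ordinary cross-entropy fitting supplying the optimal nonlinearity.

## 3 Proposed Algorithm

### 3.1 What Can a Training Method Learn in One Step?

Throughout, $k,\sigma,\delta>0$ are fixed and $n/d\to\delta$. We write $\tau=1+\sigma^2$, and $\|\cdot\|$ is the operator norm.

**Assumption 1 (data).** The matrix $\Theta\in\mathbb R^{d\times k}$ has orthonormal columns. The examples are independent, with
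$$x\sim N(0,I_d),\qquad u=\Theta^\top x+\sigma\varepsilon,\qquad y\sim P(\cdot\mid u).$$
Here $\varepsilon\sim N(0,I_k)$ is independent of $x$, and $P$ is any fixed Markov kernel. The inputs are the rows of $X\in\mathbb R^{n\times d}$.

**Assumption 2 (prior).** $\Theta=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where the rows of $\Gamma$ are independent copies of a fixed centered sub-Gaussian vector $\gamma$ with covariance $I_k$. If $\Gamma$ is rank deficient, $\Theta$ is any fixed orthonormal frame. Gaussian $\gamma$ gives the uniform prior.

**Training methods.** A method of width $w$ knows all labels, the kernel and the prior. In each step it does the following.

1. It chooses $w$ *forward* vectors $a\in\mathbb R^d$ and receives the products $Xa$.
2. It then chooses $w$ *backward* vectors $b\in\mathbb R^n$ and receives the products $X^\top b$.

After $T$ steps it chooses $w$ more forward vectors. Its predictor is any function of the projections of a test input on its forward vectors. All choices may be randomized and may depend measurably on everything received.

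We take the forward vectors to be orthonormal, and likewise the backward vectors. Gram–Schmidt and padding put any method in this form without making it worse. Let $A_t$ collect the forward vectors chosen after at most $t$ steps. The *overlap* is
$$\widehat Q_t=\Theta^\top A_tA_t^\top\Theta .$$

This class contains gradient training of any network with $w$ first-layer units, whatever its later layers, loss and optimizer. A mini-batch corresponds to backward vectors supported on the batch. The class also allows BatchNorm after the first layer, additive noise, mixup, and gradient attacks without clipping to a pixel range.

**State evolution.** For $0\preceq Q\preceq I$, put $V_Q=\tau I-Q$. Draw $\omega\sim N(0,Q)$, then $u\sim N(\omega,V_Q)$, then $y\sim P(\cdot\mid u)$. Define
$$g_Q(y,\omega)=\mathbb E[V_Q^{-1}(u-\omega)\mid y,\omega],\qquad \mathcal I(Q)=\mathbb E[g_Qg_Q^\top].$$
For $S\succeq0$ and an independent $\zeta\sim N(0,I_k)$, let $\bar\gamma=\mathbb E[\gamma\mid S^{1/2}\gamma+\zeta]$ and $\mathcal M(S)=\mathbb E[\bar\gamma\bar\gamma^\top]$. For the uniform prior, $\mathcal M(S)=I-(I+S)^{-1}$. State evolution is the recursion
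$$Q_0=0,\qquad Q_{t+1}=\mathcal F(Q_t),\qquad \mathcal F(Q)=\mathcal M(\delta\,\mathcal I(Q)).$$

For finite label sets, let $p_Q(y\mid\omega)$ be the conditional law of $y$, so that $g_Q=\nabla_\omega\log p_Q$. Let $\mathcal R(Q)$ be the Bayes risk of predicting $y$ from $\omega$, in either cross-entropy or classification error.

### 3.2 Concurrent Adversarial Learning with a Calibrated Attack

The network is $x\mapsto f(\cdot,W^\top x)$. The first layer is $W\in\mathbb R^{d\times k}$, and the head $f$ returns log-probabilities on a finite label set. Let $\mathcal H_K$ be the class of heads with $|f|\le K$, $\|\nabla f\|\le K$ and $K$-Lipschitz gradient.

**Algorithm 1.**

*Initialization.* Let $n_y$ and $\hat\mu_y$ be the size and mean input of class $y$. Choose vectors $\hat g(y)\in\mathbb R^k$ whose Gram matrix is a best positive semidefinite approximation, of rank at most $k$, to
$$\big(\langle\hat\mu_y,\hat\mu_{y'}\rangle-\mathbf 1_{y=y'}\,d/n_y\big)_{y,y'} .$$
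Let $G_0$ have rows $\hat g(y_i)$, and set
$$\Lambda_1=(I+G_0^\top G_0/d)^{-1},\quad W_1=X^\top G_0\Lambda_1/d,\quad \widehat X_1=X-G_0\Lambda_1(W_1^\top W_1)^{-1}W_1^\top .$$

*For $t=1,2,\dots$:*

1. Compute the adversarial features $\Omega_t=\widehat X_tW_t$, with rows $\omega_{t,i}$.
2. Choose $f_t\in\mathcal H_K$ minimizing $-\frac1n\sum_i f(y_i,\omega_{t,i})$ up to $o(1)$.
3. Let $G_t$ have rows $\nabla f_t(y_i,\omega_{t,i})$, and set $\Lambda_{t+1}=(I+G_t^\top G_t/d)^{-1}$.
4. Compute concurrently
$$W_{t+1}=W_t+(X^\top G_t/d-W_t)\Lambda_{t+1},\qquad \widehat X_{t+1}=X-G_t\Lambda_{t+1}(W_t^\top W_t)^{-1}W_t^\top .$$

Pseudoinverses are used if needed. The weight update is a natural-gradient step with weight decay $d/n$, with the feature perturbations held fixed. The attack does not use $W_{t+1}$. For $k=1$ and loss $\ell_t(x,y)=-f_t(y,W_t^\top x)$, it reads
$$\hat x_{t+1,i}=x_i+\frac{\Lambda_{t+1}}{\|W_t\|^2}\,\nabla_x\ell_t(\hat x_{t,i},y_i).$$

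This is a one-step attack with delay one. Algorithm 1 differs from the ConAdv of Liu et al. in four ways. It takes the attack gradient at the previous adversarial point, omits the clean loss, preconditions its steps, and refits the head.

### 3.3 Convergence Analysis

**Lemma 1.** Under Assumptions 1 and 2, $\mathcal I$ and $\mathcal M$ are continuous and nondecreasing in the Loewner order. Moreover,
$$\mathcal I(Q)\preceq\sigma^{-2}I,\qquad \mathcal M(0)=0,\qquad \mathcal M(S)\prec I .$$
For finite label sets, $\mathcal R$ is continuous and nonincreasing.

Hence $Q_t$ increases to a limit $Q_\infty$. For small $\eta>0$, let $Q^\eta$ be the limit of iterating $\mathcal F+\eta I$ from zero. It is the least $Q$ with $\mathcal F(Q)+\eta I\preceq Q$. Define $Q^+=\lim_{\eta\downarrow0}Q^\eta$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every $\epsilon>0$ there is $c>0$ with the following property. For all large $d$, every method with $w(T+1)\le cd$ satisfies, with probability at least $1-e^{-cd}$,
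$$\widehat Q_0\preceq\epsilon I,\qquad \widehat Q_{t+1}\preceq\mathcal F(\widehat Q_t)+\epsilon I\quad\text{for all }t<T,\tag{1}$$
and $\widehat Q_T\preceq Q^++\epsilon I$.

If $T$ is fixed and $c$ may depend on it, then also $\widehat Q_T\preceq Q_T+\epsilon I$. For finite label sets, the test risk is always at least $\mathcal R(\widehat Q_T)$.

The next assumption is needed only for Algorithm 1.

**Assumption 3 (classification).** The label set is finite, and $P(y\mid u)\ge p_0>0$ for all $y,u$. The class means $\mu_y=\mathbb E[\Theta^\top x\mid y]$ span $\mathbb R^k$.

**Theorem 2.** Suppose Assumptions 1 and 3 hold, and let $K\ge K_0(p_0,\sigma,k)$. Let $Q_t$ be the state evolution of the uniform prior. For every $\Theta$ and every fixed $t\ge1$, Algorithm 1 has the following limits in probability.

1. The overlap $\Theta^\top W_t(W_t^\top W_t)^{-1}W_t^\top\Theta$ tends to $Q_t$, and the test risk of $(W_t,f_t)$ tends to $\mathcal R(Q_t)$.
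2. The empirical law of the adversarial pairs $(y_i,\omega_{t,i})$ and the law of a clean test pair $(y,W_t^\top x)$ have the same weak limit.
3. The adversarial training cross-entropy minus the clean test cross-entropy tends to zero.

Algorithm 1 obtains $W_t$ after $t$ steps of constant width. By Theorem 1, under the uniform prior it is therefore optimal for each fixed $t$, even against wider methods that know $P$.

## 4 Consequences for Large-Batch Training

### 4.1 Batch Size Limit

**Corollary 1.** Suppose Assumptions 1 and 3 hold, the prior is uniform, and $K\ge K_0$. For all but countably many $\delta$ and every $\epsilon>0$, there are constants $t$ and $C$ with the following property.

Consider any method in the class of Section 3.1 with width $w\le d/C$ that runs $\mathsf E$ epochs at batch size $\mathsf B\ge Cw\mathsf E$. With probability tending to one, its test risk is at least that of Algorithm 1 after $t$ full-batch steps, minus $\epsilon$.

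For constant width and a constant number of epochs, this covers every batch size above a constant. Algorithm 1 uses a number of steps that does not depend on $d$.

### 4.2 Generalization Gap

The proof of Theorem 2 shows what the attack removes. The clean training features satisfy
$$XW_t=\Omega_t+G_{t-1}\Lambda_t+o(\sqrt n)$$
in Frobenius norm. Their mean in class $y$ tends to $Q_t\mu_y+(I-Q_t)\mu_y=\mu_y$, whereas the test mean tends to $Q_t\mu_y$. On clean training data, the classes thus appear as well separated in mean as they would under perfect feature learning. The stale attack removes exactly this excess. Each perturbation has bounded norm, while an input has norm about $\sqrt d$.

### 4.3 Analysis of the Assumptions

The order $d$ in Theorem 1 cannot be improved in general. With $d$ forward products a method reads all of $X$ and can compute the Bayes estimator.

Latent noise cannot simply be dropped either. If $k=1$, $\gamma$ is a random sign and $y=\Theta^\top x$, then one example determines $\Theta$ almost surely. One backward product reveals that example.

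## 5 Conclusions

In Gaussian multi-index models with latent noise, state evolution limits all methods that use up to a small linear number of products. Under Assumption 3 and the uniform prior, a calibrated stale attack reaches this limit at full batch.

We do not show that adversarial examples are the only way to reach it. The results also do not cover unmodified ConAdv, first layers of width comparable to or larger than $d$, or natural images. Matching the bound without knowledge of $P$ when the class means do not span remains open here.

## References

- Adibi, Mitra, Hassani. Min-max optimization under delays. arXiv:2307.06886, 2023.
- Amir, Koren, Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- Aubin et al. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS, 2018.
- Barbier et al. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
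- Bayati, Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- Bellec, Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. Preprint, 2024.
- Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys., 2014.
- Braverman, Hazan, Simchowitz, Woodworth. The gradient complexity of linear regression. COLT, 2020.
- Celentano, Montanari, Wu. The estimation error of general first order methods. COLT, 2020.
- Gerbelot, Berthier. Graph-based approximate message passing iterations. Information and Inference, 2023.
- Goyal et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. arXiv:1706.02677, 2017.
- Javanmard, Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. Information and Inference, 2013.
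- Kamilov, Rangan, Fletcher, Unser. Approximate message passing with consistent parameter estimation and applications to sparse learning. IEEE Trans. Inf. Theory, 2014.
- Keskar et al. On large-batch training for deep learning: generalization gap and sharp minima. ICLR, 2017.
- Liu, Chen, Cheng, Hsieh, You. Concurrent adversarial learning for large-batch training. ICLR, 2022. arXiv:2106.00221.
- Lovig. Decoupled descent: exact test error tracking via approximate message passing. Preprint, 2026.
- Montanari, Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. Information and Inference, 2024.
- Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.
- Shafahi et al. Adversarial training for free! NeurIPS, 2019.
- Simchowitz, El Alaoui, Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
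- Troiani et al. Fundamental computational limits of weak learnability in high-dimensional multi-index models. AISTATS, 2025.
- Xie et al. Adversarial examples improve image recognition. CVPR, 2020.
- Yao et al. Large batch size training of neural networks with adversarial training and second-order information. arXiv:1810.01021, 2018.
- You, Gitman, Ginsburg. Scaling SGD batch size to 32K for ImageNet training. arXiv:1708.03888, 2017.

## A Appendix

In Sections A.1–A.4, constants $C$ depend only on $k,\sigma,\delta$ and the sub-Gaussian norms involved. For a matrix or subspace $M$, $P_M$ is the projection on its span and $P_M^\perp=I-P_M$.

### A.1 The proof of Lemma 1

**Monotonicity.** Let $Q\preceq Q'$. Take $\omega$, $\omega'-\omega$ and $u-\omega'$ to be independent centered Gaussians with covariances $Q$, $Q'-Q$ and $V_{Q'}$. Then
$$\mathbb E[V_{Q'}^{-1}(u-\omega')\mid u,\omega]=V_Q^{-1}(u-\omega).$$
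The label depends only on $u$, so the tower property gives
$$\mathbb E[g_{Q'}\mid y,\omega]=g_Q,\qquad \mathbb E[g_Qg_{Q'}^\top]=\mathcal I(Q).\tag{2}$$
Jensen's inequality now gives $\mathcal I(Q)\preceq\mathcal I(Q')\preceq V_{Q'}^{-1}\preceq\sigma^{-2}I$. Monotonicity of $\mathcal M$ and $\mathcal R$ follows from data processing.

**The remaining bounds.** We have $\mathcal M(0)=0$ because $\gamma$ is centered. The matrix $I-\mathcal M(S)$ is the mean posterior covariance. It is positive definite, since the posterior is equivalent to the prior, which is not supported on a hyperplane.

**Continuity.** Let $m$ have finite fourth moments. Let $\bar m_J$ be its conditional mean given fixed side information and $J^{1/2}m+\zeta$. For a vector $v$,
$$\mathbb E(v^\top\bar m_J)^2=\sup_\varphi\ \{2\,\mathbb E[\varphi\, v^\top m]-\mathbb E\varphi^2\},$$
where $\varphi$ ranges over functions of the observations. Restricting to $|\varphi|\le r$ loses at most $\mathbb E(v^\top m)^4/r^2$.

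Given $m$, changing $J$ to $J'$ moves the law of the observation by at most $\|(J^{1/2}-J'^{1/2})m\|$ in total variation. So the restricted supremum is continuous in $J$. Letting $r\to\infty$, so is the full supremum.

This proves continuity of $\mathcal M$. It also covers $\mathcal I$, because $\omega$ is equivalent to such an observation of $u$ with $J=V_Q^{-1}-\tau^{-1}I$, and
$$\mathcal I(Q)=V_Q^{-1}\big(\mathbb E[\bar u\bar u^\top]-Q\big)V_Q^{-1},\qquad \bar u=\mathbb E[u\mid y,\omega].$$
Finally, $p_Q(y\mid Q^{1/2}\zeta)$ is continuous in $Q$ because $V_Q\succeq\sigma^2I$. Bounded convergence gives continuity of $\mathcal R$. ∎

### A.2 Non-adaptive experiments

**Lemma 2.** Let $(m_i,e_i)_{i\le N}$ be i.i.d., where $m_i\in\mathbb R^k$ has sub-Gaussian norm at most $\nu$. Let $M$ have rows $m_i$, and put $\bar m_i=\mathbb E[m_i\mid e_i]$. Let $\Pi$ be an orthogonal projection of rank at most $p$, determined by $(e_i)$ and independent randomness.

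For every $\eta>0$ there is $c_1=c_1(\eta,\nu,k)>0$ such that, if $p\le c_1N$ and $N\ge N_0(\eta,\nu,k)$, then
$$\Pr\big[N^{-1}M^\top\Pi M\not\preceq\mathbb E[\bar m_1\bar m_1^\top]+\eta I\big]\le e^{-c_1N}.$$

*Proof.* Fix $\eta'\in(0,1)$. Put $m_i'=m_i\mathbf 1_{\|m_i\|\le r}$. Write $M=\bar M+\Delta'+\Delta''$, where $\bar M$ has rows $\bar m_i$ and $\Delta'$ has rows $m_i'-\mathbb E[m_i'\mid e_i]$. Choose $r=r(\eta',\nu,k)$ so that the rows of $\Delta''$ have mean squared norm at most $\eta'^2/2$.

The rows of $\bar M$ and of $\Delta''$ are i.i.d. and uniformly sub-Gaussian. By Bernstein's inequality, except with exponentially small probability,
$$N^{-1}\bar M^\top\bar M\preceq\mathbb E[\bar m_1\bar m_1^\top]+\eta' I,\qquad \|\Delta''\|_F\le\eta'\sqrt N.$$

Now condition on $(e_i)$ and $\Pi$. The rows of $\Delta'$ are independent, centered and bounded by $2r$. The unit sphere of the range of $\Pi$ has a $\frac12$-net with at most $5^p$ points. Hoeffding's inequality for each column and each net point gives
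$$\Pr\big[\|\Pi\Delta'\|_F>\eta'\sqrt N\big]\le 2k\,5^p\exp\!\big(-\eta'^2N/(32kr^2)\big).$$
Off these events, $\|\Pi M-\Pi\bar M\|\le2\eta'\sqrt N$. Since $\bar M^\top\Pi\bar M\preceq\bar M^\top\bar M$, the claim follows for small $\eta'$. ∎

### A.3 Simulating a training method

By conditioning on its seed, assume that the method is deterministic. Put $p=w(T+1)$ and assume $p+k\le\min(n,d)$. Let $U$ have rows $u_i$.

For fixed matrices $\alpha,\Psi$ with $k$ rows and $\|\alpha\|\le1$, define a *reference law* $\mathbb P_{\alpha,\Psi}$ of a path $\pi=(\Gamma,U,y,H,O)$. It has two independent parts.

- The matrix $\Gamma$ follows the prior, and $O=\Gamma\Psi$ plus a standard Gaussian matrix.
- The rows $h_i$ of $H$ are standard Gaussian, $u_i\mid h_i\sim N(\alpha h_i,\tau I-\alpha\alpha^\top)$, and $y_i\sim P(\cdot\mid u_i)$.

Under every reference law, $(\Gamma,U,y)$ has its true distribution. Let $q_{\alpha,\Psi}$ be the density with respect to that distribution times Lebesgue measure.

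We process the method's queries one at a time. At any moment, $A$ and $B$ collect the forward and backward vectors answered so far. The next lemma attaches a vector $h\in\mathbb R^n$ to each forward query, and vectors $o\in\mathbb R^d$, $\beta\in\mathbb R^k$ to each backward query. We collect them as columns of $H$, $O$ and $\boldsymbol\beta$, and write
$$\alpha=\Theta^\top A,\quad V=\tau I-\alpha\alpha^\top,\quad R=(U-H\alpha^\top)V^{-1},\quad \Psi=(\Gamma^\top\Gamma)^{-1/2}\boldsymbol\beta .$$

**Lemma 3.** These vectors can be constructed with the following properties.

**(a)** Each answer is a fixed measurable function of $y$ and the vectors $h,o$ attached so far.

**(b)** At each moment, $\alpha$ and $\Psi$ are functions of the current path $\pi$. Where $\Gamma$ has full rank, the true density of $\pi$ is at most
$$(\tau/\sigma^2)^{kp/2}\,q_{\alpha(\pi),\Psi(\pi)}(\pi).$$

**(c)** For every $\eta\in(0,1)$ there is $c_2>0$ with the following property. If $p\le c_2d$ and $d$ is large, then with probability at least $1-e^{-c_2d}$, at all moments,
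$$\Gamma^\top\Gamma\succeq\tfrac d2I,\qquad \|\Gamma\|,\|U\|,\|H\|,\|O\|\le C\sqrt d,\qquad\|\Psi\|\le C,\tag{3}$$
$$\|\Gamma^\top\Gamma/d-I\|\le\eta,\qquad\|\boldsymbol\beta-R^\top B\|\le\eta\sqrt d.\tag{4}$$

*Proof.* **Construction.** Append the latent noises to $X$ as $k$ extra columns, giving $\bar X$. Append the rows $\sigma I_k$ to $\Theta$, giving $\bar\Theta$. Then $U=\bar X\bar\Theta$. Extend forward vectors by zeros, and define
$$\mathcal S=\operatorname{span}(\bar\Theta,A),\qquad \Theta_A=P_A^\perp\bar\Theta,\qquad D=\Theta_AV^{-1}.$$
We have $\Theta_A^\top\Theta_A=V\succeq\sigma^2I$, so $\|D\|\le1/\sigma$. Also, $D$ is the unique matrix with columns in $\mathcal S$ such that
$$\bar\Theta^\top D=I,\qquad A^\top D=0.\tag{5}$$

A new forward query $a\perp A$ decomposes as $a=D\Theta^\top a+\kappa\bar a$. Here $\bar a\perp\mathcal S$ is a unit vector and $\kappa^2=1-a^\top\Theta V^{-1}\Theta^\top a$. We have $\kappa>0$, because every vector of $\mathcal S$ with zero extra coordinates lies in the span of $A$. Set
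$$\xi=P_B^\perp\bar X\bar a+P_B\xi',\qquad h=R\,\Theta^\top a+\kappa\xi .$$

For a new backward query $b\perp B$, set
$$\zeta=P_{\mathcal S}^\perp\bar X^\top b+P_{\mathcal S}\zeta',\qquad \beta=R^\top b,\qquad \bar o=\bar\Theta\beta+P_{\Theta_A}^\perp\zeta .$$
Let $o$ be the first $d$ coordinates of $\bar o$. The vectors $\xi'$ and $\zeta'$ are fresh standard Gaussians.

Let the *past* consist of $\Gamma,U,y$ and all earlier $\bar X\bar a$, $\bar X^\top b$, $\xi'$, $\zeta'$. By induction and Gaussian conditioning, $P_B^\perp\bar XP_{\mathcal S}^\perp$ is a standard Gaussian block given the past. So each $\xi$ and each $\zeta$ is standard Gaussian and independent of its past.

Define a linear map $\widetilde X$ on $\mathcal S$ by $\widetilde X\bar\Theta=U$ and $\widetilde X\bar a=\xi$ for each forward query. By induction,
$$H=\widetilde XA,\qquad R=\widetilde XD,\qquad P_B^\perp\widetilde X=P_B^\perp\bar X\ \text{ on }\mathcal S.\tag{6}$$

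**Part (a).** For a forward query, $P_BXa$ is known from earlier backward answers. By (6), $P_B^\perp Xa=P_B^\perp h$.

For a backward query, $P_AX^\top b$ is known from earlier forward answers. Since $b\perp B$, (6) gives $\beta=D^\top\bar X^\top b$. Therefore
$$P_A^\perp\bar X^\top b=\Theta_A\beta+P_{\mathcal S}^\perp\zeta=P_A^\perp\bar o .$$
Taking the first $d$ coordinates gives $P_A^\perp X^\top b=P_A^\perp o$. These formulas make sense for any values of $(y,H,O)$, so they also define the queries under the reference laws.

**Part (b).** By (a), the coefficients are functions of the path. Given the past,
$$h\sim N(R\,\Theta^\top a,\ \kappa^2I).$$
By Gaussian regression, this is exactly the conditional law of the next column of $H$ under $\mathbb P_{\alpha,\Psi}$. That law depends only on the columns of $\alpha$ up to the current one.

Given the past, $o\sim N(\Theta\beta,\Sigma)$, where $\Sigma\preceq I$ is the upper-left $d\times d$ block of $P_{\Theta_A}^\perp$. The last $k$ rows of $\Theta_A$ equal $\sigma I$, so
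$$\det\Sigma=\det\big(I-V^{-1}(V-\sigma^2I)\big)\ge(\sigma^2/\tau)^k .$$
The density of $o$ is thus at most $(\tau/\sigma^2)^{k/2}$ times that of $N(\Theta\beta,I)$. All these conditional laws depend on the past only through the path. Multiplying them, and using $\Theta\boldsymbol\beta=\Gamma\Psi$, proves (b).

**Part (c).** Let $\mathcal S_b,D_b,R_b$ be the values when $b$ is asked. By (5), $D_b=P_{\mathcal S_b}D$ at every later moment. So
$$b^\top(R-R_b)=\sum_{\bar a\text{ created after }b}\langle b,\xi\rangle\,\bar a^\top D,$$
where $\xi$ is the vector attached to $\bar a$.

Let $L$ have entry $\langle b,\xi\rangle$ when $\xi$ is created after $b$, and zero otherwise. The display shows that $\|\boldsymbol\beta-R^\top B\|\le\|L\|/\sigma$.

The positions of the nonzero entries of $L$ are fixed. These entries are independent standard Gaussians, because each $\xi$ is independent of the earlier orthonormal vectors $b$. Filling the other positions with independent Gaussians and applying Jensen's inequality gives $\mathbb E\|L\|\le2\sqrt p$. Gaussian concentration then gives the second bound in (4). The bounds on $\Gamma$ follow from Bernstein's inequality.

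The matrices $U$, $[\xi]$ and $[\zeta]$ have norm at most $C\sqrt d$, except with exponentially small probability. This bounds $\widetilde X$, and hence $H$, $R$, $\boldsymbol\beta$ and $\Psi$. Finally, $\sum\|P_{\Theta_A}\zeta\|^2$ over all backward queries is chi-squared with at most $kp$ degrees of freedom. This gives the bound on $O$. ∎

### A.4 The proof of Theorem 1

Fix $\eta\in(0,1)$. Let the subscript $t$ denote the matrices that include all queries of step $t+1$, so that $\widehat Q_t=\alpha_t\alpha_t^\top$. By Lemma 3(a), $B_t$ is a function of $(y,H_t,O_{t-1})$, and $A_{t+1}$ is a function of $(y,H_t,O_t)$. Consider the events
$$\mathcal E_t:\quad n^{-1}R_t^\top P_{B_t}R_t\not\preceq\mathcal I(\alpha_t\alpha_t^\top)+3\eta I\qquad(0\le t<T),$$
$$\mathcal E_t':\quad d^{-1}\Gamma^\top P_{A_{t+1}}\Gamma\not\preceq\mathcal M(\Psi_t\Psi_t^\top)+3\eta I\qquad(-1\le t<T).$$
Matrices with index $-1$ are empty. The first event is determined by the path up to $(H_t,O_{t-1})$, and the second by the path up to $(H_t,O_t)$. Fix one event and its path.

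**Step 1: fixed coefficients.** Replace the coefficients in the event by fixed $(\alpha',\Psi')$, including in the formula for $R$, and replace $3\eta$ by $\eta$. Under $\mathbb P_{\alpha',\Psi'}$, Lemma 2 applies to the modified event.

- For $\mathcal E_t$, let $m_i$ be the rows of $R$ and let $e_i=(y_i,h_i)$. The matrix $O$ is independent randomness. Here $\bar m_i=g_{\alpha'\alpha'^\top}(y_i,\alpha'h_i)$, and $m_i$ is Gaussian with covariance at most $\sigma^{-2}I$.
- For $\mathcal E_t'$, let $m_i$ and $e_i$ be the rows of $\Gamma$ and $O$. Now $(y,H)$ is independent randomness, and $\mathbb E[\bar m_i\bar m_i^\top]=\mathcal M(\Psi'\Psi'^\top)$.

So for small $p/d$, the modified event has reference probability at most $e^{-c_3d}$. The constant $c_3=c_3(\eta)>0$ does not depend on the coefficients.

**Step 2: removing adaptivity.** The set $\{\|\alpha\|\le1,\ \|\Psi\|\le C\}$ has bounded Frobenius radius and dimension at most $2kp$. It therefore contains a Frobenius $\rho$-net with at most $(C/\rho)^{2kp}$ points. Take a path that satisfies (3), and let $(\alpha',\Psi')$ be the net point nearest to its coefficients.

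Up to terms that do not involve the coefficients, $\log q_{\alpha,\Psi}(\pi)$ equals
$$-\tfrac n2\log\det V-\tfrac12\operatorname{tr}\!\big[V^{-1}(U-H\alpha^\top)^\top(U-H\alpha^\top)\big]+\operatorname{tr}(\Gamma^\top O\Psi^\top)-\tfrac12\|\Gamma\Psi\|_F^2 .$$
Each term is a function of a $k\times k$ matrix, and $V\succeq\sigma^2I$. By (3), the expression is $Cd$-Lipschitz in the coefficients. Hence
$$q_{\alpha(\pi),\Psi(\pi)}(\pi)\le e^{C\rho d}\,q_{\alpha',\Psi'}(\pi).$$

Passing to the net point changes $R$ by at most $C\rho\sqrt d$. By Lemma 1, $\mathcal I$ and $\mathcal M$ are uniformly continuous on the relevant compact sets. So for small $\rho$, a path that satisfies (3) and lies in the original event also lies in the modified event of its net point.

Apply Lemma 3(b) and sum over the net:
$$\Pr[\text{the event and (3) hold}]\le(\tau/\sigma^2)^{kp/2}\,(C/\rho)^{2kp}\,e^{C\rho d}\,e^{-c_3d}.$$
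First choose $\rho$ with $C\rho\le c_3/4$. Then choose $c$ so that the first two factors have product at most $e^{c_3d/4}$ whenever $p\le cd$. The probability is then at most $e^{-c_3d/2}$.

There are at most $2p$ events. After decreasing $c$, with probability at least $1-e^{-cd}$ none of them occurs and (3) and (4) hold.

**Step 3: the recursion.** On this event, for large $d$, the bounds (3) and (4) give
$$\Psi_t\Psi_t^\top\preceq\delta\,\mathcal I(\widehat Q_t)+C\eta I,\qquad \widehat Q_{t+1}\preceq\mathcal M(\Psi_t\Psi_t^\top)+C\eta I,\qquad\widehat Q_0\preceq C\eta I .$$
Since $\mathcal M$ is monotone and uniformly continuous, a small $\eta$ gives (1).

**Step 4: consequences.** Choose $\epsilon'\le\epsilon$ with $Q^{\epsilon'}\preceq Q^++\epsilon I$, and apply (1) with $\epsilon'$. Monotonicity and induction give $\widehat Q_t\preceq Q^{\epsilon'}$ for all $t$.

The same induction bounds $\widehat Q_T$ by the $T$-th iterate of $\mathcal F+\epsilon' I$ started at $\epsilon' I$. For fixed $T$, this iterate tends to $Q_T$ as $\epsilon'\to0$.

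Finally, fix $\Theta$ and the training run. For a fresh example, $u$ given $A_T^\top x$ has law $N(\alpha_TA_T^\top x,\ \tau I-\widehat Q_T)$. So no function of $A_T^\top x$ has risk below $\mathcal R(\widehat Q_T)$. ∎

### A.5 The proof of Theorem 2

Write $\mathcal I_t=\mathcal I(Q_t)$, $g_t=g_{Q_t}$ and
$$\Lambda^*_{t+1}=I-Q_{t+1}=(I+\delta\mathcal I_t)^{-1}.$$
We have $g_0(y,0)=\mathbb E[u\mid y]/\tau=\mu_y$. Assumption 3 therefore gives $\mathcal I_0\succ0$, so $0\prec Q_t\prec I$ for $t\ge1$.

Each $p_Q$ is at least $p_0$, and is the convolution of a bounded function with a Gaussian of covariance at least $\sigma^2I$. So $\log p_Q\in\mathcal H_K$ for all $Q$ once $K\ge K_0(p_0,\sigma,k)$.

Let $Z=X\Theta$, with rows $z_i$. Write $X=Z\Theta^\top+Y\Theta_\perp^\top$, where $\Theta_\perp$ is an orthonormal basis of the complement of $\Theta$. Then $Y$ is standard Gaussian and independent of $(Z,y)$. We use the following case of the state evolution theorem for matrix-valued AMP (Javanmard & Montanari, 2013; Gerbelot & Berthier, 2023).

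**Fact.** Let $\varphi_t(z,y,v)\in\mathbb R^k$ be bounded and Lipschitz. Define a centered Gaussian sequence $v_0=0,v_1,\dots$, independent of $(z,y)$, by
$$\mathbb E[v_{s+1}v_{t+1}^\top]=\delta\Lambda^*_{s+1}\mathbb E[\varphi_s\varphi_t^\top]\Lambda^*_{t+1},$$
where $\varphi_t$ is evaluated at $(z,y,v_t)$. Suppose $\mathbb E[\varphi_t\varphi_t^\top]\succ0$, and let $J_t=\mathbb E[\partial_v\varphi_t]$.

Start from $N_0=0$ and $F_0=0$. Let $G_t^*$ have rows $\varphi_t(z_i,y_i,F_{t,i})$, and set
$$N_{t+1}=(Y^\top G_t^*/d-\delta N_tJ_t^\top)\Lambda^*_{t+1},\qquad F_{t+1}=YN_{t+1}-G^*_t\Lambda^*_{t+1}.$$
Then for fixed $t$, the empirical law of the rows of $(Z,y,F_0,\dots,F_t)$ converges in probability, in Wasserstein-2 distance, to the law of $(z,y,v_0,\dots,v_t)$. Also $N_s^\top N_t\to\mathbb E[v_sv_t^\top]$.

**Step 1: an ideal trajectory.** Take $\varphi_t=g_t(y,Q_tz+v)$, and put $\omega_t=Q_tz+v_t$. We claim that
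$$\mathbb E[v_sv_t^\top]=Q_s(I-Q_t)\qquad\text{for }s\le t.$$
This is trivial for $s=0$. Suppose it holds up to time $t$. Then $\mathbb E[\omega_s\omega_t^\top]=\mathbb E[\omega_su^\top]=Q_s$, which is the coupling of Section A.1. By (2), $\mathbb E[\varphi_s\varphi_t^\top]=\mathcal I_s$. Hence
$$\mathbb E[v_{s+1}v_{t+1}^\top]=\delta\Lambda^*_{s+1}\mathcal I_s\Lambda^*_{t+1}=Q_{s+1}(I-Q_{t+1}),$$
which proves the claim.

The Fisher information identity gives $J_t=-\mathcal I_t$. Next, $\mathbb E[g_t\mid\omega_t]=0$ and $\mathbb E[z-\omega_t\mid u,\omega_t]=(I-Q_t)V_{Q_t}^{-1}(u-\omega_t)$. Together these give
$$\mathbb E[zg_t^\top]=(I-Q_t)\mathcal I_t .$$

Put $W_t^*=\Theta Q_t+\Theta_\perp N_t$ and $\Omega_t^*=ZQ_t+F_t$. The Fact and the last identity give
$$\Theta^\top W_t^*=Q_t,\qquad W_s^{*\top}W_t^*\to Q_s\quad(s\le t),\tag{7}$$
$$W^*_{t+1}=W_t^*+(X^\top G_t^*/d-W_t^*)\Lambda^*_{t+1}+o(1),\qquad \Omega^*_{t+1}=XW^*_{t+1}-G_t^*\Lambda^*_{t+1}.\tag{8}$$
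In the first identity of (8), the component orthogonal to $\Theta$ is exact. The component along $\Theta$ tends to $\big(\delta(I-Q_t)\mathcal I_t+\delta Q_t\mathcal I_t\big)\Lambda^*_{t+1}=Q_{t+1}$.

**Step 2: initialization.** Given the labels, the vectors $\Theta_\perp^\top\hat\mu_y$ are independent with law $N(0,I/n_y)$. Also $\Theta^\top\hat\mu_y\to\mu_y$. So the corrected Gram matrix in Algorithm 1 tends to the Gram matrix of the $\mu_y$, which has rank $k$. It follows that $\hat g(y)\to\mu_y$ after a data-dependent orthogonal change of basis of $\mathbb R^k$.

The recursion and the class $\mathcal H_K$ are equivariant under such changes, and our argument allows any choice of near-minimizers. We may therefore assume $\|G_0-G_0^*\|_F=o(\sqrt n)$.

**Step 3: tracking.** Set $W_0=0$. We show by induction that, in probability,
$$\|W_t-W_t^*\|\to0,\qquad\|\Omega_t-\Omega_t^*\|_F=o(\sqrt n),\qquad\|G_t-G_t^*\|_F=o(\sqrt n).$$
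Suppose the first and third claims hold at time $t$. Then $\Lambda_{t+1}\to\Lambda^*_{t+1}$. Since $\|X\|=O(\sqrt d)$, (8) gives the first claim at time $t+1$.

For $t\ge1$,
$$\Omega_{t+1}=XW_{t+1}-G_t\Lambda_{t+1}(W_t^\top W_t)^{-1}W_t^\top W_{t+1}.$$
By (7), $(W_t^\top W_t)^{-1}W_t^\top W_{t+1}\to I$. This is why the stale attack has the intended effect on the new weights. For $t=0$, the corresponding factor equals $I$ by construction. The second claim now follows from (8).

The empirical law of $(y_i,\omega_{t+1,i})$ therefore converges to that of $(y,\omega_{t+1})$. The class $\mathcal H_K$ is uniformly bounded and Lipschitz, so the empirical cross-entropy converges uniformly on it.

By Arzelà–Ascoli, $\mathcal H_K$ is compact for locally uniform convergence of functions and gradients. The limiting cross-entropy has the unique minimizer $\log p_{Q_{t+1}}$, because $\omega_{t+1}$ has full support. Thus $f_{t+1}\to\log p_{Q_{t+1}}$ and $\nabla f_{t+1}\to g_{t+1}$ locally uniformly, in probability. The gradients are uniformly bounded and Lipschitz, so the third claim follows.

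**Step 4: conclusion.** By (7) and Step 3, both $\Theta^\top W_t$ and $W_t^\top W_t$ tend to $Q_t$. This gives the limit of the overlap.

For a fresh input, $(\Theta^\top x,W_t^\top x)$ is Gaussian, and its covariance tends to the nonsingular covariance of $(z,\omega_t)$. So the law of the test pair converges in total variation to that of $(y,\omega_t)$. With Step 3, this proves statement 2.

Since $f_t\to\log p_{Q_t}$ and the heads are bounded, the training and test cross-entropies both converge to the Bayes cross-entropy. The excess classification error of the argmax rule is at most $\mathbb E\sum_y|e^{f_t}-p_{Q_t}|+o(1)$, which tends to zero. This proves statements 1 and 3. ∎

### A.6 The proof of Corollary 1

Show the dependence on $\delta$ explicitly. Let $\delta'>\delta$ and $Q'=Q_\infty(\delta')$. Since $\mathcal I(Q')\succeq\mathcal I(0)\succ0$,
$$\mathcal F_\delta(Q')\prec\mathcal F_{\delta'}(Q')=Q'.$$
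Hence $Q_\infty(\delta)\preceq Q^+(\delta)\preceq Q_\infty(\delta')$.

The function $Q_\infty(\delta)$ is Loewner monotone, so it is continuous wherever its trace is. This excludes only countably many $\delta$. At all other values, $Q^+=Q_\infty$.

Fix such a $\delta$, and choose $t$ with $\mathcal R(Q_t)\le\mathcal R(Q_\infty)+\epsilon/3$. By Theorem 2, Algorithm 1 has risk at most $\mathcal R(Q_\infty)+2\epsilon/3$ with probability tending to one.

The competing method has $T\le\lceil\mathsf En/\mathsf B\rceil$, so $w(T+1)\le(\delta+3)d/C$ for large $d$. For large $C$, Theorem 1 and the continuity of $\mathcal R$ show that its risk is at least $\mathcal R(Q_\infty)-\epsilon/3$ with probability tending to one. ∎
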